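# Stable but Not Unique: Counting the CP Decompositions of a Random Tensor at the Limit of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CANDECOMP/PARAFAC (CP) decomposition is called stable if its Cramér–Rao bound is finite. This requires at least as many observed entries as free parameters, and this paper treats the case where both numbers equal $D$. The order $N\ge3$ is fixed, the dimensions grow with bounded ratios, and the factor matrices are Gaussian. The observed entries form a uniformly random set containing at least a fixed fraction of the tensor, possibly all of it.

We determine the exponential rate of the determinant of the Fisher information matrix. We deduce that, with probability tending to one, the noise-free data have at least $\exp\{(h-1-o(1))D/2\}$ essentially different real decompositions that are all stable. Here $h$ is the entropy of the proportions of the dimensions. It exceeds one whenever the dimensions differ by at most a factor of two. For complex factors, the number lies between $\exp\{(h-1-o(1))D\}$ and $\exp\{(h+o(1))D\}$, so the Bézout bound is attained up to a factor $e+o(1)$ per observed entry.

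**Index Terms:** Canonical polyadic decomposition; Cramér–Rao lower bound; stability; uniqueness; missing entries; random matrices

## I. Introduction

The factors of a CP decomposition can be interpreted only if the data determine them. This property has a global form, essential uniqueness [2], and a local form, finiteness of the Cramér–Rao bound [1], [3]. The local form is called stability, and it is much easier to test.

Tichavský, Phan and Koldovský [1] observed numerically that, in many formats, random factor matrices give a stable decomposition up to the largest rank allowed by counting parameters. They asked whether stability implies essential uniqueness, and whether the largest stable rank is also the largest rank with a unique decomposition.

Algebraic geometry gives partial answers. Generic stability was studied by Strassen [4], Lickteig [5], and Abo, Ottaviani and Peterson [6]; see also [7]. Massarenti and Mella [8] proved that generic stability at rank $R$ implies generic uniqueness at rank $R-1$. The critical case is therefore the one with as many parameters as data. For a complete tensor, such a format is called *perfect*.

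Uniqueness can fail in perfect formats. Bocci, Chiantini and Ottaviani [9] counted the complex decompositions when one dimension equals the rank. For $n\times n\times((n-1)^2+1)$ tensors with $M$ entries, their count is $\exp\Theta(M^{3/4})$. Hauenstein *et al.* [10] computed counts in small formats. They conjectured that matrix pencils, $3\times4\times5$ and $2\times2\times2\times3$ are the only perfect formats with generic uniqueness. The symmetric analogue was proved in [11].

Complex counts do not settle the question for real data. A format with several complex decompositions can contain an open set of tensors with exactly one real decomposition [12]. Random real tensors with one long dimension were studied in [13]. None of these works says how many decompositions a typical large tensor with comparable dimensions has.

This paper addresses that question for every fixed order $N\ge3$ and large dimensions with bounded ratios.

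- We find the exponential rate of the Fisher determinant when the Jacobian is exactly square.
- Under an entropy condition that covers all nearly cubical formats, we show that a random real tensor then has exponentially many real stable decompositions. The exponent is proportional to the number of observed entries, which is the largest possible order.
- We determine the logarithm of the complex count, per observed entry, to within $1+o(1)$.

The paper is arranged in five sections. Section II states the results and derives the count from the determinant. Section III discusses special cases, Section IV evaluates the determinant, and Section V concludes. Auxiliary results are proved in the appendices.

## II. Presentation of the Results

### A. The model

Let $\mathbb F=\mathbb R$ or $\mathbb C$, and put $\beta=1$ or $2$, respectively. For tensors of size $I_1\times\dots\times I_N$ write

$$M=\prod_j I_j,\qquad d=\sum_j I_j-N+1,\qquad n=\min_j I_j .$$

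The nonzero rank-one tensors form a manifold $\mathcal X$ of dimension $d$ over $\mathbb F$. Consider

$$\mathcal Y=\sum_{r=1}^R x_r,\qquad x_r=\mathbf a_r^{(1)}\otimes\dots\otimes\mathbf a_r^{(N)} ,\tag{1}$$

which has $D=Rd$ free parameters. The following assumptions hold throughout.

1. The numbers $N\ge3$, $K\ge1$ and $\alpha>0$ are fixed, $\max_jI_j\le Kn$, and $n\to\infty$.
2. The fraction $p_0=D/M$ satisfies $\alpha\le p_0\le1$.
3. The entries of the $\mathbf a_r^{(j)}$ are independent centered Gaussian variables of variance $1/I_j$, circular if $\mathbb F=\mathbb C$.
4. The set $\Omega$ of observed positions is a uniformly random set of size $D$, independent of the factors.

If $p_0=1$, the whole tensor is observed. Constants may depend on $N,K,\alpha$.

A *decomposition* of the data $\mathcal Y_\Omega$ is an unordered collection of $R$ rank-one tensors over $\mathbb F$ whose sum agrees with $\mathcal Y$ on $\Omega$. Permutation and scaling ambiguities are thus not counted.

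Let $U_r$ be an $M\times d$ orthonormal basis of the tangent space to $\mathcal X$ at $x_r$. Let $\Pi_\Omega$ be the projector on the observed entries, and put

$$\mathbf H=[U_1,\dots,U_R]^*\,\Pi_\Omega\,[U_1,\dots,U_R].\tag{2}$$

This is the reduced Hessian of [1], in the orthonormal coordinates of [14]. Under white Gaussian noise it is proportional to the Fisher information matrix. The decomposition is *stable* if $\mathbf H$ is regular.

### B. Determinant of the Fisher information

**Theorem 1:** Under assumptions 1–4,

$$\frac1D\log\det\mathbf H-(\log p_0-1)\longrightarrow0\quad\text{in probability.}\tag{3}$$

**Proof:** See Section IV.

A square matrix with independent entries of variance $1/M$ gives the same rate. The Jacobian here has $D^2$ entries that depend on only about $D$ random variables.

### C. Number of decompositions

Define

$$h=-\sum_{j=1}^N\pi_j\log\pi_j,\qquad \pi_j=\frac{I_j}{I_1+\dots+I_N}.$$

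**Theorem 2:** Let assumptions 1–4 hold and fix $\eta>0$. With probability tending to one, the number $\nu$ of stable decompositions of $\mathcal Y_\Omega$ over $\mathbb F$ satisfies

$$\frac\beta2\,(h-1-\eta)\,D\ \le\ \log\nu\ \le\ (h+\eta)\,D .\tag{4}$$

Moreover, suppose that a measurable estimator receives $\Omega$ and the exact data $\mathcal Y_\Omega$, and returns a list of at most $\Lambda=\exp\{\beta(h-1-\eta)D/2\}$ decompositions. Then the probability that the list contains the true decomposition tends to zero.

**Proof:** We begin with the last claim, which follows by comparing volumes.

The unit-norm tensors in $\mathcal X$ form a product of spheres, taken modulo $N-1$ signs or phases. Its volume $v$ satisfies

$$\log v=\frac\beta2\sum_jI_j\log\frac{2\pi e}{\beta I_j}+O(\log n).$$

With respect to volume on $\mathcal X$, the density of $x_r$ is $f(\log\|x\|)\|x\|^{-\beta d}/v$. Here $f$ is the density of $\log\|x_r\|$, and $f\le n^{O(1)}$. We have $\mathbb E\,|\log\|x_r\||=o(1)$ and $R\log n=o(M)$. Hence, with probability tending to one, the joint density at $(x_1,\dots,x_R)$ is at most

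$$\rho=\exp\Big\{-\frac{\beta D}2\sum_j\pi_j\log\frac{2\pi e}{\beta I_j}+o(M)\Big\}.$$

Given $\Omega$, the variable $\|\mathcal Y_\Omega\|^2$ has mean $p_0R$ and variance $O(R+R^2/M)$. With probability tending to one, the data therefore lie in a ball of squared radius $(1+o(1))p_0R$. Its volume is

$$w=\exp\Big\{\frac{\beta D}2\log\frac{2\pi e\,p_0}{\beta d}+o(M)\Big\}.$$

The real Jacobian determinant of the map $(x_1,\dots,x_R)\mapsto\mathcal Y_\Omega$ has modulus $(\det\mathbf H)^{\beta/2}$. By Theorem 1, with probability tending to one it is at least $J=(p_0/e)^{\beta D/2}e^{-o(M)}$.

Fix $\Omega$. Let $\mathcal A\subset\mathcal X^R$ be the set where these three bounds hold and the list contains the true decomposition. Each data vector has at most $R!\,\Lambda$ preimages in $\mathcal A$. The area formula gives

$$\mathbb P(\mathcal A\mid\Omega)\le\frac{\rho\,w\,R!\,\Lambda}{J}
=\Lambda\exp\Big\{-\frac{\beta D}2(h-1)+o(M)\Big\}\longrightarrow0 .$$

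This proves the last claim. Apply it to the estimator that returns all stable decompositions if there are at most $\Lambda$ of them, and nothing otherwise. The true decomposition is stable with probability tending to one, so the lower bound in (4) follows.

For the upper bound, normalize each factor in modes $2,\dots,N$ by a generic affine equation. Stable decompositions give isolated solutions of $D$ equations. Each equation has degree at most one in each of $N$ groups of unknowns, of sizes $RI_1,R(I_2-1),\dots,R(I_N-1)$. The multihomogeneous Bézout theorem [15] bounds the number of isolated solutions by the multinomial coefficient of these sizes. That coefficient is $\exp\{hD+o(M)\}$. ∎

## III. Special Cases

### A. Nearly cubical tensors

The lower bound in (4) is informative when $h>1$. This is always so if $K\le2$. For $N=3$, concavity reduces the check to the proportions $1:1:2$ and $1:2:2$, where $h>1.03$. For $N\ge4$ we have $h\ge-\log\sum_j\pi_j^2\ge\log(8N/9)>1$.

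If the ratios of the dimensions tend to one, then $h\to\log N$. With probability tending to one,

$$\nu\ge(N/e)^{(1/2-o(1))D}\ \text{ over }\mathbb R,\qquad
(N/e)^{(1-o(1))D}\le\nu\le N^{(1+o(1))D}\ \text{ over }\mathbb C .$$

These rates do not depend on the fraction of missing entries.

### B. Complete tensors

Suppose that $d$ divides $M$, and take $R=M/d$. Examples are $n\times\dots\times n\times(n+N-1)$ with $n$ divisible by $N$.

For large $n$, Theorem 1 shows that $\det\mathbf H$ is not identically zero. Thus $\mathcal Y$ has a density, and its rank is exactly $R$ almost surely. The complex count is constant outside a proper algebraic subset of tensors. Hence (4) with $\beta=2$ bounds the number of decompositions of the *generic* complex tensor. In particular, the conjecture of [10] holds for all sufficiently large perfect formats that satisfy assumption 1 and have $h-1$ bounded below by a positive constant.

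For example, let $3\mid n$ and consider a real $n\times n\times(n+2)$ tensor with $n(n+2)/3$ Gaussian terms. With probability tending to one, it has more than $1.05^{M}$ real stable decompositions of that rank.

### C. Maximum stable rank

Theorem 1 with $R=\lfloor M/d\rfloor$ shows that the maximum stable rank of [1] equals $\lfloor M/d\rfloor$ for all large formats satisfying assumption 1.

In the perfect formats of the preceding subsection, Theorem 1.5 of [8] gives almost sure uniqueness at every rank below $M/d$. If $h-1$ is bounded below by a positive constant, the last term raises the typical number of real stable decompositions from one to $e^{\Theta(M)}$. The two maximal ranks compared in [1] then differ by exactly one.

## IV. Evaluation of the Determinant

Almost all terms of (1) are added in small random batches. A few are held in reserve and used to fill the remaining dimensions exactly. This plan is borrowed from the nibble and absorption methods of combinatorics [16], [17].

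### A. Two auxiliary results

The statement "$a\lesssim b$ w.h.p." means that for every $c>0$ there is $C$ such that $a\le(\log n)^Cb$ with probability at least $1-n^{-c}$, for large $n$. Other statements made w.h.p. have failure probabilities of the same kind. Polynomially many such statements can be combined. By Markov's inequality, they also hold conditionally on some of the variables, outside an exceptional event of the same kind. The norm $\|\cdot\|$ of a matrix is the operator norm.

A position $\omega$ in the tensor is called a *cell*, and $e_\omega$ is its unit tensor. Let $G=g_1\otimes\dots\otimes g_N$, where the $g_j$ are independent Haar orthogonal or unitary matrices. The *random frame* of a set of cells $\mathcal C$ is the matrix $[Ge_\omega]_{\omega\in\mathcal C}$.

The *star* of a cell consists of the $d$ cells that differ from it in at most one index. The $U_r$ can be taken as independent copies of the random frame $U$ of a star.

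**Theorem 3:** Let $\mathcal W$ be a subspace whose orthogonal complement has projector $\Pi$ and dimension $pM$, with $p\ge\alpha/2$. Suppose that

$$\|U^*\Pi U-p\mathbf I\|\lesssim n^{-0.1}\quad\text{w.h.p.}\tag{5}$$

Let $pM-sd\ge Mn^{-0.95}$. Then $s$ independent copies of $U$ can be divided into $\lesssim n^{0.02}$ consecutive batches with the following property, w.h.p.

Let $\mathbf U$ collect the columns of a batch. Let $\Pi'$, of rank $p'M$, project on the orthogonal complement of $\mathcal W$ and the earlier batches. Then, uniformly over the batches, $\mathbf U$ has $o(p'M)$ columns and

$$\|\mathbf U^*\Pi'\mathbf U-p'\mathbf I\|=o(p').\tag{6}$$

After the last batch, (6) also holds w.h.p. for one further independent copy of $U$.

**Proof:** See Appendix B.

Multiplying the determinants of the batches shows that the Gram determinant of the $s$ frames, projected on $\mathcal W^\perp$, is

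$$\exp\Big\{M\int_{p-sd/M}^{p}\log z\,dz+o(M)\Big\}.\tag{7}$$

Now put $u=\lfloor n^{0.2}\rfloor$ and $t=3u^2$. The next theorem obtains $u^3$ independent binary choices from only $t$ terms.

**Theorem 4:** For large $n$ there are $td-u^3$ *compulsory* cells and $u^3$ pairs of *optional* cells, all distinct, with two properties.

1. Some group of permutations of the indices within the modes preserves the compulsory set and permutes the pairs transitively.
2. Let $\mathcal C$ consist of the compulsory cells and one cell from each pair. There is an $M\times td$ matrix $C(\tau)$ that, for every real $\tau$, consists of bases of $t$ tangent spaces to $\mathcal X$. Its entries are integer polynomials of degree at most six, with coefficients bounded by $n^{O(1)}$. The lowest coefficient of the exterior product of its columns is a nonzero integer multiple of $\bigwedge_{\omega\in\mathcal C}e_\omega$.

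**Proof:** See Appendix C.

### B. Proof of Theorem 1

Put

$$k=\Big\lfloor\frac{Mn^{-0.1}}{td}\Big\rfloor,\qquad q=ku^3\asymp Mn^{-0.9},\qquad R_1=R-kt,\qquad \Theta_0=(p_0/e)^D .$$

The last $kt$ terms form the reserve. Since $ktd\le Mn^{-0.1}$, any factor $n^{O(ktd)}$ is $e^{o(M)}$. Let $Z=[e_\omega]_{\omega\notin\Omega}$, so that

$$\det\mathbf H=|\det[Z,U_1,\dots,U_R]|^2 .$$

We use the tools (A1)–(A5) of Appendix A.

*Step 1: the upper bound.* Let $V$ be a random frame with $O(n^{1.4})$ columns. By (A1), its rows have squared norms $\lesssim n^{1.4}/M$ w.h.p. Applying (A2) to the observed rows gives

$$\|V^*\Pi_\Omega V-p_0\mathbf I\|\lesssim n^{-0.8}\quad\text{w.h.p.}\tag{8}$$

Here we first sample cells independently with probability $p_0$ and then condition on $|\Omega|=D$. That event has probability at least $1/(M+1)$.

Thus the range of $Z$ satisfies (5). Apply (7) with the largest permitted $s$. The remaining unit columns cannot increase the Gram determinant, so $\det\mathbf H\le\Theta_0e^{o(M)}$ w.h.p.

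*Step 2: two starting subspaces.* Take auxiliary independent rotations $G_1,\dots,G_k$. Let $V_i$ be the frame formed with $G_i$ from all compulsory and optional cells. It has $O(n^{1.4})$ columns. Put $Y_i=p_0^{-1/2}\Pi_\Omega V_i$.

By (A1), $\|\sum_i\mathbb EY_iY_i^*\|=O(n^{-0.1})$, and w.h.p. $\|Y_i^*Y_{i'}\|^2\lesssim n^{2.8}/M\le n^{-0.2}$ for $i\ne i'$. By (8) and (A3), the Gram matrix of $[Y_1,\dots,Y_k]$ is $\mathbf I+o(1)$. The projector $P_Y$ on its range therefore satisfies

$$P_Y\preceq2\sum_iY_iY_i^* .\tag{9}$$

For an independent star frame $U$, (A1) and (A2) now give $\|U^*P_YU\|\lesssim n^{-0.1}$ w.h.p. Hence the span $\mathcal W_1$ of $Z,V_1,\dots,V_k$ satisfies (5). So does the subspace $\mathcal W_0$ obtained by leaving out the $2q$ optional columns.

*Step 3: the optional columns fill the gap.* Apply (7) to $\mathcal W_0$. W.h.p., the matrix formed by $Z$, the compulsory columns and $U_1,\dots,U_{R_1}$ has Gram determinant $\Theta_0e^{o(M)}$. The orthogonal complement $\mathcal K$ of its range has dimension $q$. We claim that w.h.p.

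$$\sum_{\text{optional columns }v}|v^*y|^2\ge e^{-n^{0.03}}\|y\|^2\qquad\text{for all }y\in\mathcal K .\tag{10}$$

Apply Theorem 3 to $\mathcal W_1$, using $U_1,U_2,\dots$ until the codimension $m_*$ lies in $[Mn^{-0.95},Mn^{-0.95}+d)$. Let $\Pi_*$ project on the remaining complement, and put $p_*=m_*/M$.

The unused frames among $U_1,\dots,U_{R_1}$ have $q+m_*$ columns. The corresponding matrices $\Pi_*U_rU_r^*\Pi_*$ have norms at most $2p_*$ w.h.p. Their means add up to $(q+m_*)\Pi_*/M$, and $q/m_*\asymp n^{0.05}$. By (A2), their sum is at least $p_*\Pi_*$. Treat these frames as one final batch.

Let $y\in\mathcal K$. For a batch $\mathbf U$, let $y_{\rm old}$ be the projection of $y$ on the span built before it, and $y_{\rm new}$ the orthogonal increment due to it. Since $\mathbf U^*y=0$, we have $\mathbf U^*y_{\rm new}=-\mathbf U^*y_{\rm old}$. By (6), or by the bound just proved for the final batch, $\|y_{\rm new}\|\le n^{O(1)}\|y_{\rm old}\|$.

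There are $\lesssim n^{0.02}$ batches, and at the end the span is the whole space. By (9), the squared norm of the initial projection on $\mathcal W_1$ is at most $2/p_0$ times the left side of (10). This proves (10).

*Step 4: one cell from each pair.* Fix $\Omega$ and $U_1,\dots,U_{R_1}$ for which Step 3 succeeds with some rotations. Now let the $kN$ matrices that define $\mathbf G=(G_1,\dots,G_k)$ range over the convex body $\mathcal B$ in which all entries have modulus at most one.

For a set $\mathcal S$ of $q$ optional columns, let $\phi_{\mathcal S}(\mathbf G)$ be the determinant formed by $Z$, $U_1,\dots,U_{R_1}$, the compulsory columns and $\mathcal S$. The *pattern* $\mu\in\{0,1,2\}^q$ of $\mathcal S$ records how many columns it takes from each pair. Put

$$c_\mu(\mathbf G)=\sum_{\mathcal S\text{ of pattern }\mu}|\phi_{\mathcal S}(\mathbf G)|^2 .$$

By Step 3 and the Cauchy–Binet formula, at the rotations used there,

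$$\sum_\mu c_\mu\ge\Theta_0e^{-o(M)}e^{-qn^{0.03}}=\Theta_0e^{-o(M)}.$$

There are at most $3^q$ patterns, so one of them has $\sup_{\mathcal B}c_\mu\ge\Theta_0e^{-o(M)}$. We must replace it by $\mathbf 1=(1,\dots,1)$.

Let $\mathcal O$ be its orbit under the symmetries in Theorem 4 and the permutations of the $k$ copies. These operations act on $\mathcal B$ by permuting columns and copies. Hence all $c_\mu$ with $\mu\in\mathcal O$ have the same supremum. The action on the $q$ pairs is transitive, so the average of the patterns in $\mathcal O$ is $\mathbf 1$. For positive $z_1,\dots,z_q$ it follows that

$$\sum_\mu c_\mu z^\mu\ge z_1\cdots z_q\prod_{\mu\in\mathcal O}c_\mu^{1/|\mathcal O|}.$$

By the Cauchy–Binet formula, the left side is a nonnegative multiple of $\det(\sum_lz_lQ_l)$, with positive semidefinite $q\times q$ matrices $Q_l$. Therefore (A5) gives

$$\log c_{\mathbf 1}(\mathbf G)\ge-q+\frac1{|\mathcal O|}\sum_{\mu\in\mathcal O}\log c_\mu(\mathbf G).$$

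Average this over $\mathcal B$, and apply (A4) to the polynomials $c_\mu$, which have degree $O(ktd)$. We obtain a point of $\mathcal B$ with all $G_i$ invertible and $c_{\mathbf 1}\ge\Theta_0e^{-o(M)}$. Since $c_{\mathbf 1}$ has $2^q$ summands, some $\mathcal S$ with one column from each pair satisfies

$$|\phi_{\mathcal S}(\mathbf G)|^2\ge\Theta_0e^{-o(M)}.\tag{11}$$

*Step 5: return to tangent spaces.* Take the matrices $C_i(\tau)$ of Theorem 4 for this choice $\mathcal S$. The polynomial

$$\det[Z,U_1,\dots,U_{R_1},G_1C_1(\tau),\dots,G_kC_k(\tau)]$$

has degree at most $6ktd$. One of its coefficients is a nonzero integer multiple of $\phi_{\mathcal S}(\mathbf G)$.

By the Bernstein–Walsh and Cauchy inequalities, the coefficients of a polynomial of degree $\ell$ are at most $3^\ell$ times its maximum modulus on $[-1,1]$. So at some $\tau\in[-1,1]$, the squared modulus of this determinant is at least $\Theta_0e^{-o(M)}$.

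The last $ktd$ columns have norms at most $n^{O(1)}$ and form bases of $kt$ tangent spaces. Replacing them by orthonormal bases loses at most a factor $n^{O(ktd)}$. Thus *some* choice of the reserve terms gives $\det\mathbf H\ge\Theta_0e^{-o(M)}$.

*Step 6: the random reserve.* For one reserve term, take the derivatives with respect to the entries of its factors, omitting one entry $i_j$ in each mode $j\ge2$. For unit factors, these $d$ vectors lie in the tangent space and have squared volume $\prod_{j\ge2}|a^{(j)}_{i_j}|^2$. These squared volumes add up to one over all choices of $i_2,\dots,i_N$.

Substitute such vectors for each reserve $U_r$ in $|\det[Z,U_1,\dots,U_R]|^2$, and sum over all choices. The result is a real polynomial $F$ of degree $O(ktd)$ in the reserve factors. It is homogeneous in each factor and equals $\det\mathbf H$ at unit factors.

Apply (A4) to $F$ on the product of the unit balls. By Step 5, a uniform point gives $F\ge\Theta_0e^{-o(M)}$ w.h.p. Normalizing its factors can only increase $F$. The normalized factors have the same distribution as the directions of the Gaussian factors. This proves the lower bound in (3). ∎

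## V. Conclusions

At the limit of stability, a finite Cramér–Rao bound does not indicate uniqueness. In large, nearly cubical formats of any fixed order $N\ge3$, the typical tensor with Gaussian factors has exponentially many real stable decompositions. No estimator can select the true one exactly, even without noise and with the distribution of the factors known.

The results are asymptotic, and the lower bound gives no information when $h\le1$. The exact rates within the bounds (4), and the distances between the competing decompositions, remain to be determined.

## Appendix A

**Tools.** All dimensions and numbers of summands below are $n^{O(1)}$.

**(A1)** A random frame $V$ with $s$ columns satisfies $\mathbb EVV^*=(s/M)\mathbf I$. For a fixed matrix $L$, w.h.p. $\|LV\|_F^2\lesssim s\|L\|_F^2/M$.

Indeed, each column is a tensor product of independent uniform unit vectors. In any fixed orthonormal basis, the coordinates of such a vector $a\in\mathbb F^I$ have squared moduli $\lesssim1/I$ w.h.p. The singular value decomposition gives $\|La\|^2\lesssim\|L\|_F^2/I$. Apply this one mode at a time.

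**(A2) Matrix Bernstein inequality** [18]. Let $X_i\succeq0$ be independent, with $\|X_i\|\le b$ and $\|\sum\mathbb EX_i\|\le v$. Then w.h.p.

$$\Big\|\sum(X_i-\mathbb EX_i)\Big\|\lesssim\sqrt{vb}+b .$$

In our applications $\|X_i\|$ and $1/b$ are always polynomially bounded. By truncation, it then suffices that $\|X_i\|\lesssim b$ w.h.p.

**(A3)** Let $Y_i$ be independent matrices with $\|Y_i\|=O(1)$, and let $1/n\le\gamma\le1$. Suppose that $\|\sum\mathbb EY_iY_i^*\|\lesssim\gamma$, and that $\|Y_i^*Y_{i'}\|^2\lesssim\gamma$ w.h.p. for $i\ne i'$. Then the block matrix $[Y_i^*Y_{i'}]$, with its diagonal blocks set to zero, has norm $\lesssim\sqrt\gamma$ w.h.p.

The argument is of the type used for random subdictionaries [19]. By (A2), $\|\sum Y_iY_i^*\|\lesssim1$. Conditioning on $Y_l$ and using (A2) again gives $\|\sum_{i\ne l}Y_l^*Y_iY_i^*Y_l\|\lesssim\gamma$.

For disjoint index sets $S,S'$, condition on $Y_S=[Y_i]_{i\in S}$. Apply (A2) to the matrices $Y_S^*Y_lY_l^*Y_S$, $l\in S'$. The two preceding bounds allow $v,b\lesssim\gamma$, so $\|Y_S^*Y_{S'}\|^2\lesssim\gamma$. Finally, halve the index set repeatedly. Each of the $O(\log n)$ levels contributes a block diagonal matrix of norm $\lesssim\sqrt\gamma$.

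**(A4) Remez inequality** [20]. Let $F\ne0$ be a real polynomial of degree at most $\ell$, and let $z$ be uniform in a convex body in $\mathbb R^s$. With the supremum taken over that body,

$$\mathbb P\big(|F(z)|\le(\xi/4s)^\ell\sup|F|\big)\le\xi\qquad(0<\xi\le1).$$

Consequently, $\mathbb E\log|F(z)|\ge\log\sup|F|-\ell(1+\log4s)$.

**(A5) Gurvits' inequality** [21]. Let $Q_1,\dots,Q_q$ be positive semidefinite $q\times q$ matrices. The coefficient of $z_1\cdots z_q$ in $\det(\sum z_lQ_l)$ is at least

$$e^{-q}\inf_{z>0}\frac{\det(\sum z_lQ_l)}{z_1\cdots z_q}.$$

## Appendix B

**Proof of Theorem 3**

Errors made in one batch would be amplified in later ones. We prevent this by slightly changing the inner product after each batch. The change uses Tyler's iteration [22]. Its analysis through a spectral gap follows an idea of Kwok, Lau and Ramachandran [23].

Write $A\approx_\varepsilon B$ for $e^{-\varepsilon}B\preceq A\preceq e^\varepsilon B$. In this appendix, $m=pM\ge Mn^{-0.95}$ is the current codimension of the span of $\mathcal W$ and the batches already used.

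We maintain an $m\times M$ matrix $L$ whose kernel is that span, and a set $\mathcal G$ that contains a fresh frame $U$ w.h.p., such that

$$pLL^*\approx_\varepsilon\mathbf I,\qquad (LU)^*LU\approx_\varepsilon\mathbf I\quad(U\in\mathcal G).\tag{12}$$

We assume $\varepsilon\le n^{-0.005}$ and verify this at the end. For $U\in\mathcal G$, put $\tilde U=LU((LU)^*LU)^{-1/2}$ and $P=\tilde U\tilde U^*$. Define

$$\Phi(A)=\frac md\,\mathbb E[PAP\mid U\in\mathcal G],\qquad \Delta=\Phi(\mathbf I)-\mathbf I .$$

The map $\Phi$ is self-adjoint and positive semidefinite on Hermitian matrices with the Frobenius product. Also, $\operatorname{tr}\Delta=0$.

Initially, $L$ is $p^{-1/2}$ times the projection on $\mathcal W^\perp$, written in orthonormal coordinates. By (5) and (A1), we can take $\varepsilon,\|\Delta\|\lesssim n^{-0.1}$.

*1) A spectral gap.* We show that, for large $n$, (12) implies

$$\operatorname{tr}(A\Phi(A))\le\kappa:=\frac{K+1}{K+2}\tag{13}$$

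for every Hermitian $A$ with $\operatorname{tr}A=0$ and $\|A\|_F=1$.

Let $U$ belong to the unit tensor $x=a_1\otimes\dots\otimes a_N$. Let $T_j$ be obtained from $x$ by replacing $a_j$ with the identity matrix. Let $T_{jl}$ be obtained by replacing both $a_j$ and $a_l$. Put $\hat A=L^*AL$. Since $UU^*\preceq\sum_jT_jT_j^*$,

$$\operatorname{tr}(A\Phi(A))\le(1+o(1))\frac md\sum_{j,l}\mathbb E\|T_j^*\hat AT_l\|_F^2 .\tag{14}$$

For $j\ne l$,

$$\mathbb E\|T_{jl}^*\hat AT_{jl}\|_F^2\le\|L\|^2\,\frac{I_jI_l}M\,\|AL\|_F^2=O\Big(\frac{n^2}{pm}\Big).\tag{15}$$

Averaging over $a_j$ and $a_l$ shows that the term $(j,l)$ of the sum in (14) equals the left side of (15) divided by $I_jI_l$. It is therefore $O(1/(pm))$.

For the diagonal terms, put $B_j=\mathbb E\,T_j^*\hat AT_j$. A uniform unit vector $a\in\mathbb F^I$ satisfies $\operatorname{Var}(a^*Qa)\le2\|Q\|_F^2/I^2$. Apply this entrywise, together with the Efron–Stein inequality in the variables $a_l$, $l\ne j$. By (15),

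$$\mathbb E\|T_j^*\hat AT_j-B_j\|_F^2=O(1/(pm)).$$

Since $pd\ge n^{0.05}$, the right side of (14) is at most $(1+o(1))y+o(1)$, where

$$y=\frac md\sum_j\|B_j\|_F^2 .$$

Let $B=\sum_jI_jB_j^{(j)}$, where $B_j^{(j)}$ acts as $B_j$ in mode $j$ and as the identity in the other modes. Then

$$\sum_j\|B_j\|_F^2=\frac{\operatorname{tr}(ALBL^*)}M\le\frac{\|L\|\,\|LB\|_F}M .\tag{16}$$

The vector $Bx$ lies in the tangent space at $x$. Hence (12) gives $\|LBx\|^2\le e^\varepsilon\|Bx\|^2$ on $\mathcal G$. Taking expectations, with a negligible contribution from outside $\mathcal G$, yields $\|LB\|_F^2\le(1+o(1))\|B\|_F^2$. Moreover,

$$\|B\|_F^2=M\sum_jI_j\|B_j\|_F^2+M\sum_{j\ne l}\operatorname{tr}B_j\operatorname{tr}B_l .$$

Because $\operatorname{tr}A=0$,

$$\operatorname{tr}B_j=\frac{I_j}M\operatorname{tr}\big(A(LL^*-p^{-1}\mathbf I)\big)=o(d/\sqrt m).$$

Squaring (16) now gives $y^2\le(1+o(1))(\max_jI_j/d)\,y+o(1)$. Since $\max_jI_j/d\le K/(K+2)+o(1)$, this proves (13).

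*2) Rescaling.* Suppose that $\|\Delta\|\le\delta\lesssim n^{-0.03}$. Replace $L$ by $SL$, where $S=(\mathbf I+\Delta)^{-1/2}$. This increases $\varepsilon$ by at most $2\delta$. The new projector is

$$S\tilde U(\tilde U^*S^2\tilde U)^{-1}\tilde U^*S .$$

The middle inverse lies between $(1-\delta)\mathbf I$ and $(1+\delta)\mathbf I$. Hence the new error $\Delta'$ also satisfies $\|\Delta'\|\le\delta$.

By the Schur complement formula,

$$0\preceq\mathbf I+\tilde U^*\Delta\tilde U-(\tilde U^*S^2\tilde U)^{-1}\preceq2\tilde U^*\Delta^2\tilde U .$$

Therefore $\Delta'=S(\Phi(\Delta)-\Xi)S$, with $0\preceq\Xi\preceq2\Phi(\Delta^2)$.

The map $\Phi$ has norm at most $1+\delta$ for the Frobenius norm, because $\|PAP\|_F^2\le\operatorname{tr}(PA^2)$. Thus $\|\Delta'-\Phi(\Delta)\|_F=O(\delta)\|\Delta\|_F$. Both $\Delta$ and $\Delta'$ have trace zero, so (13) gives

$$\|\Delta'\|_F\le(\kappa+O(\delta))\|\Delta\|_F .$$

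After $O(\log n)$ repetitions we have $\|\Delta\|\le1/n$, and $\varepsilon$ has increased by $\lesssim n^{-0.03}$.

*3) One batch.* After rescaling, take $b=\lfloor\gamma m/d\rfloor$ new frames, where $\gamma=n^{-0.02}$. The last batch may be smaller. The frames lie in $\mathcal G$ w.h.p., and we condition on this. For any two independent frames, (A1) and (12) give

$$\|\tilde U_i^*\tilde U_{i'}\|^2\lesssim d^2/m\lesssim n^{-0.05}\quad\text{w.h.p.}\tag{17}$$

By (A3), the Gram matrix of $[\tilde U_1,\dots,\tilde U_b]$ differs from $\mathbf I$ by $\lesssim n^{-0.01}$. We also have $pL^*L\approx_\varepsilon\Pi'$. Together with (12), this proves (6).

Let $Q$ project on the span of $\tilde U_1,\dots,\tilde U_b$, and let $U\in\mathcal G$ be a fresh frame. By (17) and (A2), the matrix $\sum_i\tilde U^*P_i\tilde U$ differs from $(bd/m)\mathbf I$ by $\lesssim n^{-0.035}$. The bound on the Gram matrix then gives

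$$\|\tilde U^*Q\tilde U-(bd/m)\mathbf I\|\lesssim n^{-0.035}+\gamma n^{-0.01}\lesssim n^{-0.03}\quad\text{w.h.p.}\tag{18}$$

Remove from $\mathcal G$ the frames that violate (18). Put $m'=m-bd$. Replace $L$ by $\sqrt{m/m'}\,WL$, where $W$ has $m'$ orthonormal rows and $W^*W=\mathbf I-Q$.

The first relation in (12) is preserved. By (18), the second holds with $\varepsilon$ increased by some $\delta\lesssim n^{-0.03}$. The new projector satisfies $P'\approx_\delta(m/m')WPW^*$. Hence the new $\Delta$ has norm $\lesssim n^{-0.03}$, and part 2 applies again.

Each full batch multiplies $m$ by at most $1-\gamma/2$, so there are $\lesssim n^{0.02}$ batches. The constants do not depend on the batch, and the failure probabilities add. The total increase of $\varepsilon$ is $\lesssim n^{-0.01}$, which justifies $\varepsilon\le n^{-0.005}$ throughout. The last assertion of the theorem follows from (12) after the last batch. ∎

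## Appendix C

**Proof of Theorem 4**

Degenerating tangent spaces to coordinate subspaces is a standard device; see [24]. The construction below makes many of the limiting cells independently selectable.

All factors in modes $4,\dots,N$ equal $e_1$, and we suppress those modes. We use disjoint families of labels:

- *selectors* $i=1,\dots,u^2$;
- $u$ labels $s$;
- labels $z$, which range over $0$, $*$ and the symbols $s^+,s^-$ for all $s$;
- *covers* $c=(s,z)$, where $z\ne s^+,s^-$.

There are $2u^2$ covers. Mode 1 uses the labels $i$ and $c$. Mode 2 uses $i$, $s$ and one more label $\infty$. Mode 3 uses $z$ and $\infty$. These fit into the format for large $n$.

Give selector $i$ the base cell $(i,i,0)$, and give cover $c=(s,z)$ the base cell $(c,s,z)$. These $t$ base cells have distinct first labels and distinct pairs of second and third labels. Hence every cell belongs to at most two of their stars. The table lists all cells that belong to two stars, and assigns a substitute to each.

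| Row | Shared cell | Terms involved | Substitute |
|---|---|---|---|
| 1 | $(i,i',0)$ | selectors $i\ne i'$ | $(i,i',*)$ |
| 2 | $(c,i,0)$ | $c=(s,0)$ and $i$ | $(c,i,*)$ |
| 3 | $(c,s',z)$ | $c=(s,z)$ and $c'=(s',z)$, $s\ne s'$ | $(c,s',\infty)$ |
| 4 | $(c,s,z')$ | $c=(s,z)$ and $c'=(s,z')$, $z\ne z'$ | $(c,\infty,z')$ |
| 5 | $(i,s,0)$ | $i$ and the cover $(s,0)$ | $(i,s,s^+)$ or $(i,s,s^-)$ |

The substitutes are distinct and lie in no star. The compulsory cells are the cells of the stars and the substitutes in rows 1–4. Row 5 gives the $u^3$ optional pairs. There are thus $td-u^3$ compulsory cells. Permuting the selectors and permuting the labels $s$ proves property 1.

For property 2, let $z(i,s)\in\{s^+,s^-\}$ be the choices in row 5. Number the covers by $\lambda_c=1,\dots,2u^2$. Consider the rank-one tensors $e_i\otimes e_i\otimes w_i$ and $e_c\otimes v_c\otimes w_c$, where, for $c=(s,z)$,

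$$w_i=e_0+i\tau e_*+\tau^2\sum_{s'}e_{z(i,s')},\qquad
v_c=e_s+\lambda_c\tau^3e_\infty,\qquad
w_c=e_z+\lambda_c\tau^3e_\infty .$$

The coefficient $i$ in $w_i$ is the number of the selector. Let $C(\tau)$ consist of the derivatives with respect to the entries of the factors, omitting the base entry in each mode $j\ge2$. Those entries equal one, so the columns form bases of the $t$ tangent spaces. The bounds on degrees and coefficients are immediate.

As $\tau\to0$, the columns tend to the unit tensors of the stars. The range of $C(\tau)$ also contains

$$e_i\otimes e_{i'}\otimes(w_i-w_{i'}),\qquad e_c\otimes e_i\otimes(w_i-w_c),$$
$$e_c\otimes v_{c'}\otimes(w_c-w_{c'}),\qquad e_c\otimes(v_c-v_{c'})\otimes w_{c'} ,$$

with indices as in rows 1–4. Each is the difference of two tangent vectors. After division by $\tau,\tau,\tau^3,\tau^3$, respectively, they tend to nonzero multiples of the substitutes.

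For row 5, the range contains $e_i\otimes e_s\otimes w_i$. For every cover $c=(s,z)$ it also contains

$$e_i\otimes v_c\otimes w_c=e_i\otimes e_s\otimes e_z+O(\tau^3).$$

Subtracting multiples of these vectors leaves $\tau^2e_i\otimes e_s\otimes e_{z(i,s)}+O(\tau^3)$. The chosen optional cell is therefore a limit as well.

All $td$ unit tensors of $\mathcal C$ are thus limits of vectors in the range of $C(\tau)$. For small $\tau\ne0$ this range has dimension $td$, and it converges to their span. The exterior product of the columns is a nonzero polynomial with integer coefficients. Its lowest coefficient represents the limiting subspace, and so is a nonzero integer multiple of $\bigwedge_{\omega\in\mathcal C}e_\omega$. ∎
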